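# Graph Classification with One Reference per Class: An Exponential Gap between Sinkhorn and Wasserstein

Claude

*Autonomous unpublished manuscript*

## Abstract

Reference distribution learning classifies a graph by comparing its node embeddings with one learned $m$-point reference per class, without a pooling layer or a classifier head. The comparison may use maximum mean discrepancy (MMD), the Wasserstein distance, or the Sinkhorn divergence, which is usually viewed as interpolating between the two. We show that expressive power does not interpolate.

Allow any continuous node-wise encoder. Ask the model to decide, for every graph with at most $n\ge2$ nodes and unit features in $\mathbb R^d$, whether the mean feature has norm at least $3/4$ or at most $1/2$. MMD references of every size fail. Sinkhorn references need size $\Theta(d)$, for every $n$ and every positive regularization. Wasserstein references need size $\min\{n,2^{\Theta(d)}\}$, up to factors polynomial in $d$.

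We also prove that, on a compact space of node states, one Sinkhorn or Wasserstein reference per class separates any classes at positive Wasserstein distance. One reference is nevertheless not always economical. On graphs of unbounded size, replacing $P$ transport references per class by one can require $2^{\Omega(P)}$ points. All results concern worst-case representation, not training.

## 1 Introduction

A graph neural network usually classifies a graph by pooling its node embeddings and passing the result to a multilayer perceptron (MLP). Wang and Fan (2024) proposed to remove both steps. Their Graph Reference Distribution Learning (GRDL) learns one point cloud for each class and predicts the class whose cloud is nearest to the node embeddings. They obtained similar accuracies with MMD, the Wasserstein distance and the Sinkhorn divergence, and found that extra MMD references did not help. Their theory bounds the generalization gap. It also guarantees a good fit when each class is sampled from a single distribution and these distributions are well separated.

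A more basic question remains: **which classes can a single reference represent, and how large must it be?** Known universality theorems for transport readouts place a nonlinear head or a kernel machine on top of the transport computation, so they do not answer it. We find that the answer depends strongly on the divergence.

| Divergence | One reference separates all separated classes | Least size for the task in the abstract | Several references always merge at polynomial cost |
|---|---|---|---|
| MMD | no | no size suffices | yes |
| Wasserstein | yes | $\min\{n,2^{\Theta(d)}\}$, up to $\mathrm{poly}(d)$ | no |
| Sinkhorn | yes | between $d/2$ and $2d$ | no |

Here the encoder is an arbitrary continuous map on a compact space, and every graph in the task must be classified correctly. Our contributions fall into two groups.

- We prove that entropic regularization exponentially increases the power of one reference per class (Theorem 3.2).
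  - For features on a sphere, any two Wasserstein references act as linear mean pooling after a perturbation of mean squared size $O(\log m/d)$ (Theorem 3.3).
  - For unbounded graph size, the exponential lower bound persists on connected graphs at any fixed message-passing depth (Corollary 3.4).
- We determine when one reference per class is enough.
  - Sinkhorn references of size $wr$ approximate, up to scale, any mean-pooling network with $w$ hidden units of degree $r$. Both transport divergences are universal (Theorem 3.5).
  - Several transport references per class can be exponentially more compact than one (Theorem 3.6).

Section 2 defines the models, Section 3 states and discusses the results, and Section 4 reviews earlier work. The appendix contains all proofs.

## 2 Reference Models

### 2.1 Model Framework

Let $Z$ be a compact metric space of node states. These may be raw features or the outputs of fixed message-passing layers. We identify a graph having states $z_1,\dots,z_n$ with the measure $\mu=\frac1n\sum_i\delta_{z_i}$.

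A *model* consists of a continuous encoder $h:Z\to\mathbb R^D$, of any dimension $D$, and references $\mathbf D_k^{(p)}$ for $k\in[K]$ and $p\in[P]$. Each reference is a uniform measure on $m$ points, and $m$ is the *size* of the model. The score of class $k$ is
$$s_k(\mu)=-\sum_{p=1}^P\operatorname{div}\big(h_\#\mu,\mathbf D_k^{(p)}\big).$$
GRDL is the *one-reference* case $P=1$. The sum is the rule that Wang and Fan use for several references.

A *task* is a family of disjoint nonempty sets of graphs $\mathcal C_1,\dots,\mathcal C_K$. A model *solves* it if, for some $\gamma>0$, we have $s_k-s_l\ge\gamma$ on $\mathcal C_k$ for all $l\ne k$. The margin $\gamma$ may be arbitrarily small.

### 2.2 Choice of the Divergence

For $\varepsilon\ge0$, define
$$\mathrm{OT}_\varepsilon(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\int\|a-b\|^2d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,\alpha\otimes\beta),$$
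$$S_\varepsilon(\alpha,\beta)=\mathrm{OT}_\varepsilon(\alpha,\beta)-\tfrac12\mathrm{OT}_\varepsilon(\alpha,\alpha)-\tfrac12\mathrm{OT}_\varepsilon(\beta,\beta),$$
where $\Pi$ denotes the set of couplings. A *Wasserstein model* uses $S_0=W_2^2$. A *Sinkhorn model* uses $S_\varepsilon$ with $\varepsilon>0$. An *MMD model* uses the squared MMD with kernel $e^{-\theta\|a-b\|^2}$. The last case is elementary.

**Proposition 2.1 (MMD references are linear mean pooling).** Up to a positive factor and a term common to all classes, the scores of MMD models are exactly the functions $\int f_k\,d\mu$ with $f_k$ continuous. All of them are obtained with $P=m=1$.

**Example 2.2 (Consensus).** Let $Z=\mathbb S^{d-1}$ and $\bar\mu=\int z\,d\mu$. The *consensus task* has classes
$$\mathcal C_1=\{\mu:\|\bar\mu\|\ge3/4\},\qquad \mathcal C_2=\{\mu:\|\bar\mu\|\le1/2\}.$$
It asks whether the nodes agree on a direction. Both $\delta_x$ and $\delta_{-x}$ lie in $\mathcal C_1$, while their average lies in $\mathcal C_2$. Hence no MMD model solves it, even on graphs with at most two nodes.

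## 3 Theoretical Analysis

### 3.1 Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. Let $\mathcal P(Z)$ be the set of probability measures on $Z$, and let $\nu_m$ be uniform on $[m]$. For a continuous *utility* $u:Z\to\mathbb R^m$, put
$$V_\varepsilon(\mu;u)=\max_{\pi\in\Pi(\mu,\nu_m)}\int u_j(z)\,d\pi(z,j)-\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu_m).$$

**Lemma 3.1 (Normal form).** Fix $\varepsilon\ge0$. Up to a term common to all classes, the scores of $S_\varepsilon$ models of size $m$ are exactly the functions
$$b_k+\sum_{p=1}^PV_\varepsilon(\mu;u^{k,p}),$$
with arbitrary real biases $b_k$ and continuous utilities $u^{k,p}$. Embedding dimension $KPm+1$ suffices.

Our lower bounds use only this form. They therefore hold for every continuous ground cost.

### 3.2 Main Results

**Theorem 3.2 (Exponential gap).** Let $d\ge3$ and $2\le n\le\infty$. Let $m_\varepsilon$ be the least size of a one-reference $S_\varepsilon$ model that solves the consensus task on graphs with at most $n$ nodes. Then
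$$\frac d2\le m_\varepsilon\le2d\qquad\text{for every }\varepsilon>0,$$
whereas
$$\min\Big\{\frac n2,\;e^{(d-2)/16}\Big\}<m_0\le Cd^7\min\{n,\,C^d\}.$$

The lower bound on $m_0$ comes from a property of all Wasserstein models on the sphere, whatever their task.

**Theorem 3.3 (Linearization).** Let $\sigma$ be uniform on $Z=\mathbb S^{d-1}$, $d\ge3$, and let $u^1,\dots,u^R:Z\to\mathbb R^m$ be continuous. There are finitely many nonempty closed sets $E_J\subseteq Z$ and positive rational weights $q_J$ summing to one such that:

1. Each $V_0(\cdot\,;u^p)$ equals $\mu\mapsto\int\ell_p\,d\mu$, for a continuous $\ell_p$, on the convex set
$$\mathcal M=\Big\{\sum_Jq_J\mu_J:\ \mu_J\in\mathcal P(E_J)\Big\}.$$
2. The function $\Delta(x)=\sum_Jq_J\operatorname{dist}(x,E_J)^2$ satisfies
$$\int\Delta\,d\sigma\le\beta:=\frac{2R\log m}{d-2}.$$
3. If $R=2$, there are $m$ sets, each of weight $1/m$.

**Corollary 3.4 (Message passing and heads).** Consider the consensus task with $d\ge3$ and no bound on graph size.

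1. Suppose the encoder is a message-passing network of any fixed depth. If $P$ Wasserstein references per class, of size $m$, solve the task on all cycles, then $16P\log m\ge d-2$.
2. Suppose the encoder is node-wise. If a continuous head applied to the Wasserstein distances to $R$ references of size $m$ solves the task, then $R\log(2m)\ge cd$.

The upper bound on $m_\varepsilon$ is a case of a general simulation.

**Theorem 3.5 (Simulation and universality).** Let $Z$ be any compact metric space.

1. Let $F_k(\mu)=\sum_{i=1}^wp_{ki}\big(\int\varphi_i\,d\mu\big)$, where the $\varphi_i:Z\to[-1,1]$ are continuous and the $p_{ki}$ are polynomials of degree at most $r$, with $r\ge1$. For all $\varepsilon,\delta>0$ there are a one-reference $S_\varepsilon$ model of size $wr$ and a number $\tau>0$ such that
$$\big|\tau^{-1}(s_k-s_l)-(F_k-F_l)\big|\le\delta\quad\text{on }\mathcal P(Z),\text{ for all }k,l.$$
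2. For every $\varepsilon\ge0$, a task is solved by some one-reference $S_\varepsilon$ model if and only if its classes are at positive $W_1$-distance from one another.

So a second reference never makes a new task solvable. It can still matter greatly for size.

**Theorem 3.6 (References cannot be merged).** For each $P\ge2$ there is a two-class task on $Z=\{0,1\}^{P^3+1}$, with no bound on graph size, such that for every $\varepsilon\ge0$:

1. An $S_\varepsilon$ model with $P$ references per class, of size $P^2$, solves it.
2. If an $S_\varepsilon$ model with $P'$ references per class, of size $m$, solves it, then $2m^{P'}\ge2^{cP}$.

### 3.3 Discussion of the Bounds

**I. Sinkhorn references dominate both alternatives.** A task solved by a Wasserstein model is solved by a Sinkhorn model of the same size, by (A.3) below. A task solved by an MMD model is solved by a Sinkhorn model of size one. Theorem 3.2 shows that neither converse holds.

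**II. The gap does not rely on high precision.** At $\varepsilon=1$, our consensus model has bounded utilities and margin $c/d^2$. The Wasserstein lower bound allows any positive margin.

**III. Wasserstein references may have to grow with the graphs.** For $n\le e^{cd}$, the least size is $n$ up to a polynomial in $d$. The Sinkhorn size does not depend on $n$.

**IV. The nonlinearity of small Wasserstein references is fragile.** Take two classes and $P=1$. Replace each node $x$ by its $m$ nearest points, one in each set of Theorem 3.3. The resulting score difference is the mean of a fixed function over the original nodes. If a random node of a random graph is uniform on the sphere, the expected squared displacement is at most $4\log m/(d-2)$. For every such data distribution, accuracy under this perturbation equals the clean accuracy of a linear mean-pooling classifier.

**V. A Sinkhorn reference can replace a hidden layer.** By polynomial approximation of the activation, Theorem 3.5 covers mean pooling followed by a one-hidden-layer MLP. For ReLU on $[-1,1]$, degree $O(1/\delta)$ gives error $\delta$ per unit.

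**VI. The value of extra references depends on the divergence.** Proposition 2.1 agrees with the MMD experiments of Wang and Fan. Theorem 3.6 shows that their conclusion does not extend to transport divergences in the worst case.

## 4 Related Work

Transport distances to learned prototypes are used in OT-GNN (B. Chen et al., 2020) and TFGW (Vincent-Cuaz et al., 2022). One point cloud per class also appears in prompt learning (G. Chen et al., 2022). The closest expressivity result is the universality theorem of OT-GNN. It concerns clouds of fixed cardinality, arbitrarily many prototypes, and a sigmoid hidden layer. Bachoc et al. (2022) build a universal kernel from Sinkhorn potentials. Moosmüller and Cloninger (2023) prove linear separability of certain transformation families after a transport embedding.

For pooling networks, universality on measures follows from the Stone–Weierstrass argument of Pevný and Kovařík (2019), which we reuse. Width lower bounds are given by Wagstaff et al. (2019), Zweig and Bruna (2022), and Syed et al. (2026). We know of no earlier size separation between Sinkhorn and Wasserstein references. The established benefits of regularization are computational and statistical (Peyré and Cuturi, 2019; Genevay et al., 2019). The interpolation with MMD is studied by Feydy et al. (2019).

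Several of our tools are borrowed. The correspondence between Gumbel noise and entropic regularization comes from discrete choice theory (Galichon and Salanié, 2022; Taşkesen et al., 2021). Our use of concentration is related to arguments for adversarial examples (Mahloujifar et al., 2019) and for the gap Hamming problem (Papakonstantinou et al., 2014). Theorem 3.6 combines the multidirectional mean value argument of Clarke and Ledyaev (1994) with the sign-rank theorem of Razborov and Sherstov (2010).

## 5 Conclusions

With one reference per class and an unrestricted continuous encoder, MMD gives a linear classifier, while both transport divergences are universal. Sinkhorn references can be exponentially smaller than Wasserstein references.

These results have limits. The hard graphs depend on the model, so we obtain no lower bound on clean average accuracy. The factor $\tau$ in Theorem 3.5 may be exponentially small in $r$. The gap also needs the number of references to be small, since $d$ one-point Wasserstein references and a nonlinear head solve consensus. We report no experiments, and whether training finds the compact Sinkhorn models remains open.

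# Appendix

## A Proof Setups

**Duality.** We use standard semi-discrete duality (Peyré and Cuturi, 2019, Chapter 5). For $g\in\mathbb R^m$, let
$$\psi_g(z)=\varepsilon\log\Big(\frac1m\sum_je^{(u_j(z)-g_j)/\varepsilon}\Big)\quad(\varepsilon>0),\qquad \psi_g(z)=\max_j\,(u_j(z)-g_j)\quad(\varepsilon=0).$$
Then
$$V_\varepsilon(\mu;u)=\min_g\ \frac1m\sum_jg_j+\int\psi_g\,d\mu.\tag{A.1}$$
For $\varepsilon=1$ and optimal $g$, the optimal coupling is
$$d\pi=e^{u_j(z)-g_j-\psi_g(z)}\,d(\mu\otimes\nu_m).\tag{A.2}$$
For $\varepsilon=0$, a coupling $\pi$ and a vector $g$ are both optimal exactly when $u_j(z)-g_j=\psi_g(z)$ holds $\pi$-almost surely.

The functions $\psi_g$ share the modulus of continuity of $u$. Hence $V_\varepsilon(\cdot\,;u)$ is uniformly continuous in $W_1$.

**Scaling.** The KL term is a mutual information, so it is at most $\log m$. For $a>0$,
$$V_{a\varepsilon}(\mu;au)=aV_\varepsilon(\mu;u),\qquad 0\le aV_0(\mu;u)-V_\varepsilon(\mu;au)\le\varepsilon\log m.\tag{A.3}$$
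By the first identity and Lemma 3.1, all $\varepsilon>0$ are equivalent to $\varepsilon=1$. By the second relation, multiplying utilities and biases by a large $a$ turns a Wasserstein solution into a Sinkhorn solution.

**Cited theorems.**

- **(T1)** For $d\ge3$ and $\alpha\in\mathcal P(\mathbb S^{d-1})$, we have $W_2^2(\alpha,\sigma)\le\frac2{d-2}\mathrm{KL}(\alpha\|\sigma)$ (Bakry and Émery, 1985; Otto and Villani, 2000). This holds for the geodesic metric, and hence for the Euclidean one.
- **(T2)** There is an absolute $c_0>0$ such that every 1-Lipschitz function on $\mathbb S^{d-1}$ is within $1/8$ of its median on the unit sphere of some subspace of dimension $\lfloor c_0d\rfloor$ (Milman and Schechtman, 1986, Chapter 2).
- **(T3)** Let $f(x,y)=\bigwedge_{p=1}^P\bigvee_{j=1}^{P^2}(x_{pj}\wedge y_{pj})$. Every real matrix that is positive where $f=1$ and negative where $f=0$ has rank at least $2^{cP}$ (Razborov and Sherstov, 2010).

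## B Proofs of the Theorems, Corollary, and Lemmas

### B.1 Proofs of Proposition 2.1 and Lemma 3.1

*Proposition 2.1.* For a reference with points $\mathbf d_j$, the negative squared MMD equals
$$\frac2m\sum_j\int e^{-\theta\|h(z)-\mathbf d_j\|^2}d\mu$$
plus a constant, plus a term independent of the reference. This gives the stated form.

Conversely, given $f_k$, choose $a$ with all $a+f_k>0$. Use the one-point references $e_k\in\mathbb R^{K+1}$ and put $h_k=\log(a+f_k)/(2\theta)$ for $k\le K$. Choose $h_{K+1}$ so that $\|h\|$ is constant. Then $e^{-\theta\|h-e_k\|^2}$ is a fixed positive multiple of $a+f_k$. ∎

*Lemma 3.1.* With $u_j=-\|h-\mathbf d_j\|^2$, we have $\mathrm{OT}_\varepsilon(h_\#\mu,\mathbf D)=-V_\varepsilon(\mu;u)$. The other two terms of $S_\varepsilon$ contribute a common term and a bias.

Conversely, give $\mathbb R^{KPm+1}$ an orthonormal basis consisting of $e_0$ and vectors $e_{kpj}$. Put $h=\frac12\sum u_j^{k,p}e_{kpj}$, and let $\mathbf D_k^{(p)}$ consist of the points $e_{kpj}+t_ke_0$. Then
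$$\|h-e_{kpj}-t_ke_0\|^2=\|h\|^2+1+t_k^2-u_j^{k,p}.$$
The references are congruent, so their self-transport terms agree. Choosing $Pt_k^2=\max_lb_l-b_k$ gives the required biases. ∎

### B.2 Proof of Theorem 3.5, part 1

Take $\varepsilon=1$. The constant terms of the polynomials, multiplied by $\tau$, go into the biases. We may therefore assume $p_{ki}(0)=0$.

Fix $0<\eta\le1/4$. Put $t_a=a\eta/r$ for $a\in[r]$ and $Q(y)=\prod_a(1+t_ay)$. Since $p_{ki}(y)/y$ has degree less than $r$, partial fractions give
$$\frac{p_{ki}(y)}{Q(y)}=\sum_{a=1}^rc^k_{ia}\frac{y}{1+t_ay}.$$
Index the $m=wr$ reference points by $j=(i,a)$, and define
$$u_j=\log(1+t_a\varphi_i),\qquad v^k_j=\frac{m\,c^k_{ia}\varphi_i}{1+t_a\varphi_i}.$$
Class $k$ receives the utility $u+\tau v^k$.

Fix $\mu$, and let $\pi,g$ be optimal for the common utility $u$. Let $\tilde\mu$ be the probability measure proportional to $e^{-\psi_g}\mu$. The function $e^{\psi_g}$ is a positive combination of functions with values in $[1-\eta,1+\eta]$. The ratio of its maximum to its minimum is thus at most $(1+\eta)/(1-\eta)$, which gives
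$$|d\tilde\mu/d\mu-1|\le3\eta.\tag{B.1}$$
Put $y_i=\int\varphi_i\,d\tilde\mu$. By (A.2), the law of $z$ given $j=(i,a)$ is $(1+t_a\varphi_i)\tilde\mu/(1+t_ay_i)$. Hence
$$\int v^kd\pi=\sum_{i,a}c_{ia}^k\frac{y_i}{1+t_ay_i}=\sum_i\frac{p_{ki}(y_i)}{Q(y_i)}.$$

Equation (A.2) also shows that every coupling $\pi'\in\Pi(\mu,\nu_m)$ satisfies
$$\int u\,d\pi'-\mathrm{KL}(\pi'\|\mu\otimes\nu_m)=V_1(\mu;u)-\mathrm{KL}(\pi'\|\pi).$$
So $V_1(\mu;u+\tau v^k)-V_1(\mu;u)$ is the maximum over couplings of $\tau\int v^kd\pi'-\mathrm{KL}(\pi'\|\pi)$. Taking $\pi'=\pi$ bounds it below by $\tau\int v^kd\pi$. The Gibbs variational principle bounds it above by $\log\int e^{\tau v^k}d\pi$. Hoeffding's lemma now yields
$$0\le\frac{V_1(\mu;u+\tau v^k)-V_1(\mu;u)}{\tau}-\sum_i\frac{p_{ki}(y_i)}{Q(y_i)}\le\frac\tau2\|v^k\|_\infty^2.\tag{B.2}$$
As $\eta\to0$, we have $Q\to1$ uniformly on $[-1,1]$. By (B.1), the sum in (B.2) then tends to $F_k(\mu)$ uniformly in $\mu$. Choose $\eta$ small, and then $\tau$ small. The term $V_1(\mu;u)$ cancels between classes. ∎

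### B.3 Replacing Entropy by Reference Points

Assume $Z$ has diameter at most 2. Let $N(\rho)$ be the least size of a $\rho$-net of $Z$.

**Lemma B.1.** Let $s_k=b_k+V_1(\cdot\,;u^k)$ have size $m$, with $\|u^k\|_\infty\le B$. Let $\rho,\delta\in(0,1]$ and $n\le\infty$. Put
$$N=N(\rho),\qquad A=\frac{2B+1+\log N}{\rho},$$
$$\mathcal N=\min\Big\{\Big(\frac{33A}\delta\Big)^N,\ Km\Big(\frac{33A}\delta\,N\big(\tfrac{\delta}{16A}\big)\Big)^n\Big\}.$$
There is a one-reference Wasserstein model $\tilde s$ of size at most $Cm\delta^{-2}\log\mathcal N$ such that, for every graph $\mu$ with at most $n$ nodes and all $k,l$,
$$\tilde s_k(\mu)-\tilde s_l(\mu)\ge\inf_{W_1(\mu,\mu')\le2\rho}\big(s_k(\mu')-s_l(\mu')\big)-\delta.$$

*Proof.* **Step 1: an infinite reference.** Let $z_1,\dots,z_N$ be a $\rho$-net. Let $\Xi\sim\lambda_0$ have $N$ independent Gumbel coordinates of mean zero and unit scale. For any vector $a$, the variable $\max_i(a_i+\Xi_i)$ has the law of $\Xi_1+\log\sum_ie^{a_i}$, and the maximizing index has law $\operatorname{softmax}(a)$.

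Consequently, an index $I$ of law $p$, coupled to $\Xi$ in any way, satisfies
$$\mathbb E\,\Xi_I\le\mathbb E\max_i(\Xi_i+\log p_i)-\mathbb E\log p_I=H(p),\tag{B.3}$$
where $H$ is Shannon entropy. Equality holds when $I$ is the maximizing index.

Define the continuous utilities
$$\tilde u^k_{j,\xi}(z)=\max_i\big[u_j^k(z_i)+\xi_i-A\operatorname{dist}(z,z_i)\big].$$
Let $T_k(\mu,\lambda)$ be the supremum of $\mathbb E\,\tilde u^k_{J,\Xi}(X)$ over couplings of $X\sim\mu$ with $(J,\Xi)\sim\nu_m\otimes\lambda$.

Take $\lambda=\lambda_0$ and regard the inner maximum as the choice of a random index $I$. Fix the law of $(I,J)$, and let $\mu'$ be the law of $z_I$. By (B.3), applied given $J$, the largest value of $\mathbb E\,\Xi_I$ is $H(I\mid J)$. The least value of $\mathbb E\operatorname{dist}(X,z_I)$ is $W_1(\mu,\mu')$. Gluing along $I$ attains both together. Since $H(I\mid J)$ is $H(\mu')$ minus the mutual information of $I$ and $J$,
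$$T_k(\mu,\lambda_0)=\max_{\mu'\text{ on the net}}\big[V_1(\mu';u^k)+H(\mu')-A\,W_1(\mu,\mu')\big].$$

The first two terms sum to a number in $[-B,B+\log N]$, and some $\mu'$ has $W_1(\mu,\mu')\le\rho$. Every maximizer therefore has $W_1(\mu,\mu')\le2\rho$. Using a maximizer for class $l$ as a competitor for class $k$ proves the desired inequality, without the term $\delta$, for the scores $b_k+T_k(\mu,\lambda_0)$.

**Step 2: sampling.** Kantorovich duality, with potentials $f$ on the atoms of $\mu$, gives
$$T_k(\mu,\lambda)=\inf_{f:\ \min f=0}\ \int f\,d\mu+\frac1m\sum_j\mathbb E_{\xi\sim\lambda}\max_i(\xi_i+a_i),$$
where the vector $a$ depends on $k,j,f$ and the atoms through
$$a_i=u^k_j(z_i)-\min_{x\in\operatorname{supp}\mu}\big(f(x)+A\operatorname{dist}(x,z_i)\big).$$
The last minimum lies in $[0,2A]$, and truncating $f$ at $2A$ does not change it. Thus $a\in[-3A,3A]^N$. When $n$ is finite, $a$ is also determined by $k$, $j$ and $n$ pairs in $Z\times[0,2A]$. Rounding either description shows that the possible vectors $a$ have a $(\delta/8)$-net of size at most $\mathcal N$ in the maximum norm.

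Let $\hat\lambda$ be the empirical law of $M$ independent samples from $\lambda_0$. For fixed $a$, the variable $\max_i(\Xi_i+a_i)$ is a shifted unit Gumbel variable. By Bernstein's inequality, its empirical mean errs by more than $\delta/4$ with probability at most $2e^{-cM\delta^2}$.

For a suitable $M\le C\delta^{-2}\log\mathcal N$, some sample avoids all these events on the net. The maximum is 1-Lipschitz in $a$, so the error is at most $\delta/2$ for every possible $a$. Hence $|T_k(\mu,\hat\lambda)-T_k(\mu,\lambda_0)|\le\delta/2$. By Lemma 3.1, the functions $b_k+T_k(\mu,\hat\lambda)$ define a Wasserstein model of size $mM$. ∎

### B.4 Proof of Theorem 3.5, part 2

Necessity follows from uniform continuity of the score differences in $W_1$.

For sufficiency, rescale $Z$ to have diameter at most 2. Let $a>0$ be the least distance between two classes, and put $G_k=-W_1(\cdot,\mathcal C_k)$. Then $G_k-G_l\ge a/2$ within distance $a/4$ of $\mathcal C_k$.

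By the Stone–Weierstrass theorem, polynomials in finitely many integrals $\int\varphi\,d\mu$ are uniformly dense in the continuous functions on the compact space $\mathcal P(Z)$. Every polynomial is a linear combination of powers of linear forms. So the $G_k$ are uniform limits of functions of the form in part 1.

Part 1 now gives a Sinkhorn model with positive margin on the $(a/4)$-neighborhoods of the classes. Lemma B.1, with $\rho=a/8$, $n=\infty$ and $\delta$ below that margin, gives a Wasserstein model. ∎

### B.5 Proof of Theorem 3.3

For each $p$, let $g^p$ be optimal in (A.1) for $\sigma$ and $u^p$, with associated function $\psi^p$. For $J=(j_1,\dots,j_R)\in[m]^R$, define the closed set
$$E_J=\{z:\ u^p_{j_p}(z)-g^p_{j_p}=\psi^p(z)\text{ for all }p\}.$$
Glue the $R$ optimal couplings along their common marginal $\sigma$. This gives $X\sim\sigma$ and a random tuple $J$ with uniform coordinates and $X\in E_J$ almost surely. The law $\omega$ of $J$ therefore satisfies $\omega_J\le\sigma(E_J)$.

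Consider the probability vectors supported on $\operatorname{supp}\omega$ whose $R$ marginals are uniform. They form a rational polytope containing $\omega$. Let $q$ be a vertex minimizing $\sum_Jq_J\log(1/\omega_J)$, and keep the sets with $q_J>0$. Then $q$ is rational and
$$\sum_Jq_J\log\frac1{\sigma(E_J)}\le\sum_Jq_J\log\frac1{\omega_J}\le H(\omega)\le R\log m.\tag{B.4}$$
For $R=2$, the polytope is a face of the Birkhoff polytope scaled by $1/m$. Its vertices are scaled permutation matrices, which proves part 3.

For $\mu=\sum_Jq_J\mu_J\in\mathcal M$, the coupling $\sum_Jq_J\,\mu_J\otimes\delta_{j_p}$ has second marginal $\nu_m$. It satisfies the optimality condition with $g^p$. Hence
$$V_0(\mu;u^p)=\frac1m\sum_jg_j^p+\int\psi^pd\mu,$$
which proves part 1.

Finally, (T1) applied to $\sigma$ conditioned on $E_J$ gives
$$\int\operatorname{dist}(x,E_J)^2d\sigma(x)\le\frac2{d-2}\log\frac1{\sigma(E_J)}.$$
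Averaging with weights $q_J$ and using (B.4) proves part 2. ∎

### B.6 Proof of Theorem 3.2

**Lemma B.2.** Let $x\in\mathbb S^{d-1}$, let $\mu_\pm\in\mathcal P(\mathbb S^{d-1})$, and put $\Delta_\pm=\int\|z\mp x\|^2d\mu_\pm$. If $\Delta_++\Delta_-\le1/2$, then
$$\|\bar\mu_\pm\|\ge3/4,\qquad \big\|\tfrac12(\bar\mu_++\bar\mu_-)\big\|\le1/2.$$
A strict hypothesis gives strict conclusions.

*Proof.* We have $\langle\bar\mu_\pm,\pm x\rangle=1-\Delta_\pm/2$. Jensen's inequality gives $\|\bar\mu_\pm\mp x\|\le\sqrt{\Delta_\pm}$. So the midpoint has norm at most $\sqrt{(\Delta_++\Delta_-)/2}$. ∎

In the setting of Theorem 3.3, let $\kappa_x\in\mathcal M$ put mass $q_J$ on a point of $E_J$ nearest to $x$. Then $\int\|z-x\|^2d\kappa_x=\Delta(x)$.

**Wasserstein lower bound.** Suppose $m\le\min\{n/2,e^{(d-2)/16}\}$. Apply Theorem 3.3 to the two utilities, so that $\beta\le1/4$. Since $\sigma$ is symmetric, some $x$ has $\Delta(x)+\Delta(-x)\le1/2$.

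By Lemma B.2, $\kappa_x$ and $\kappa_{-x}$ are $m$-node graphs in $\mathcal C_1$. Their average is a $2m$-node graph in $\mathcal C_2$. But $s_1-s_2$ is affine on $\mathcal M$, so it cannot be positive on the first two graphs and negative on the third.

**Sinkhorn lower bound.** If $2m\le d-1$, the Borsuk–Ulam theorem gives $x$ with $(u^1,u^2)(x)=(u^1,u^2)(-x)$. By (A.1), the graphs $\delta_x\in\mathcal C_1$ and $\frac12(\delta_x+\delta_{-x})\in\mathcal C_2$ have the same score difference. Hence $2m\ge d$.

**Sinkhorn upper bound.** Use the construction of B.2 with $\varphi_i(z)=z_i$, $r=2$, and
$$F_1=\|\bar\mu\|^2-13/32,\qquad F_2=0.$$
It has size $2d$. We have $F_1\ge5/32$ on $\mathcal C_1$ and $F_1\le-5/32$ on $\mathcal C_2$.

Evaluate the model at any $\mu'$ with $W_1(\mu,\mu')\le2\rho$. The vector $y$ of B.2 lies in the unit ball, and (B.1) gives $\|y-\bar\mu\|\le2\rho+3\eta$. Therefore
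$$\Big|\sum_i\frac{y_i^2}{Q(y_i)}-\|\bar\mu\|^2\Big|\le C(\rho+\eta)\le\frac1{32}$$
for suitable absolute constants $\rho,\eta$.

The coefficients $c^k_{ia}$ are now absolute constants, so $\|v^k\|_\infty\le Cd$. Taking $\tau=c/d^2$ makes the right side of (B.2) at most $1/32$. The model thus has margin $3\tau/32$ on the $2\rho$-neighborhoods of both classes. Its utilities are bounded by an absolute constant.

**Wasserstein upper bound.** Apply Lemma B.1 to this model with $\delta=\tau/32$. On the sphere, $N(t)\le(3/t)^d$ for $t\le1$. Hence
$$A\le Cd,\qquad \log\mathcal N\le Cd\log d\cdot\min\{n,C^d\}.$$
Since $m\delta^{-2}\le Cd^5$, the resulting size is at most $Cd^7\min\{n,C^d\}$. ∎

### B.7 Proof of Corollary 3.4

**Part 1.** Put $R=2P$ and suppose, for a contradiction, that $\beta<1/4$. On a cycle, an encoder of depth $L$ is a function of the window of $2L+1$ features around a node.

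Let $Z_0$ be a finite $\rho$-net of the sphere, and let $\sigma_0$ be the image of $\sigma$ under rounding to $Z_0$. Identify each $z\in Z_0$ with its constant window. Let $\lambda$ be the window distribution of a cycle made of one run of $2L+1$ copies of each $z\in Z_0$.

Lengthening a run by one node adds exactly one constant window. So, for rational $\alpha\in(0,1)$ and every rational $\mu\in\mathcal P(Z_0)$, the measure $(1-\alpha)\mu+\alpha\lambda$ is the window distribution of a cycle. To build it, repeat the base pattern enough times and lengthen its runs. The mean feature of this cycle is within $2\alpha$ of $\bar\mu$.

Run the argument of B.5 on the finite set of windows, with base measure $(1-\alpha)\sigma_0+\alpha\lambda$. Let $\omega$ be the law of $J$ given that $X$ came from the $\sigma_0$ component. Then $\omega_J\le\sigma_0(E_J)$.

The polytope now has two groups of variables: weights $q$ on $\operatorname{supp}\omega$, and a fractional assignment of each atom of $\lambda$ to tuples $J$ whose set $E_J$ contains it. The constraints say that the $R$ combined marginals, with weights $1-\alpha$ and $\alpha$, are uniform. This polytope is rational and contains a point with $q=\omega$. A minimizing vertex therefore gives rational $q$ with
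$$\sum_Jq_J\log\frac1{\sigma_0(E_J)}\le R\log m.$$

As before, the score difference at $(1-\alpha)\mu+\alpha\lambda$ is affine in $\mu\in\mathcal M$, where $\mathcal M$ is built from the sets $E_J\cap Z_0$. Applying (T1) to their preimages under rounding gives $\int\Delta\,d\sigma\le(\sqrt\beta+\rho)^2$.

Choose $\rho$ so that this bound is below $1/4$. Lemma B.2 then holds for some $\kappa_x,\kappa_{-x}$, with a slack that does not depend on $\alpha$. For small $\alpha$, the cycles built from these two measures lie in $\mathcal C_1$, and the cycle built from their average lies in $\mathcal C_2$. This contradicts affinity.

**Part 2.** Each squared distance has the form $-V_0(\mu;u^p)$. Suppose $R\log(2m)<cd$ for a sufficiently small $c$. Then $\beta\le1/64$ and $R+1\le\lfloor c_0d\rfloor$.

The function $\sqrt\Delta$ is 1-Lipschitz, and its median is at most $2\sqrt\beta\le1/4$. By (T2), $\sqrt\Delta\le3/8$ on a great sphere $\Sigma\cong\mathbb S^R$.

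Take a finite partition of unity $(\chi_a)$ on $\Sigma$, subordinate to open balls of radius $1/8$ centered at points $x_a\in\Sigma$. Put $\kappa'_x=\sum_a\chi_a(x)\kappa_{x_a}\in\mathcal M$. This measure depends continuously on $x$ and satisfies $\int\|z-x\|^2d\kappa'_x<1/4$.

By the Borsuk–Ulam theorem, some $x\in\Sigma$ has $\int\ell_p\,d\kappa'_x=\int\ell_p\,d\kappa'_{-x}$ for all $p$. Thus $\kappa'_x$ and $\frac12(\kappa'_x+\kappa'_{-x})$ have the same $R$ distances. By Lemma B.2, they strictly satisfy the conditions of opposite classes. Approximating their finitely many weights by rationals contradicts the positive margin of the continuous head. ∎

### B.8 Proof of Theorem 3.6

**The task.** Put $q=P^2$, and let $f$ be as in (T3). One bit of a state marks it as a *data* state $x$ or a *query* state $y$. The other bits form a matrix in $\{0,1\}^{P\times q}$. The graphs of the task are
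$$\mu=(1-1/q)\,\delta_y+\lambda/q,$$
where $\lambda$ is a rational probability measure on data states. Such a graph is in $\mathcal C_1$ if $f(\cdot,y)=1$ on the support of $\lambda$, and in $\mathcal C_2$ if $f(\cdot,y)=0$ there.

**Part 1.** For $p\in[P]$ and $j\in[q]$, set
$$u^{1,p}_j(x)=x_{pj},\qquad u_j^{1,p}(y)=-y_{pj}+\frac1{q-1}\sum_iy_{pi}.$$
The data have total mass $1/q$, so they can be assigned to the reference points without restriction. If they send mass $a_j$ to point $j$, the query sends $1/q-a_j$ and collects total utility $\sum_ja_jy_{pj}$. Hence
$$\sum_pV_0(\mu;u^{1,p})=\frac1q\int\sum_p\max_j(x_{pj}+y_{pj})\,d\lambda(x).$$
This equals $2P/q$ on $\mathcal C_1$ and is at most $(2P-1)/q$ on $\mathcal C_2$. Give class 1 zero bias, and give class 2 zero utilities and bias $(2P-\frac12)/q$. This solves the task for $\varepsilon=0$, and (A.3) handles $\varepsilon>0$.

**Part 2.** By (A.3), we may take $\varepsilon=1$. Let $\Phi=s_1-s_2$, with margin $\gamma$.

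On the hyperplane $\sum_jg_j=0$, the objective in (A.1) is strictly convex, and it is coercive uniformly in $\mu$. Its minimizer is therefore unique and continuous in $\mu$. By Danskin's theorem, the derivative of $\Phi$ along any segment of the simplex $\mathcal P(Z)$ is given by the continuous gradient
$$\Gamma_\mu(z)=\log\frac{\prod_{p=1}^{P'}\sum_je^{u_j^{1,p}(z)-g_j^{1,p}(\mu)}}{\prod_{p=1}^{P'}\sum_je^{u_j^{2,p}(z)-g_j^{2,p}(\mu)}}.\tag{B.5}$$

Fix $y$, and let $X_b=\{x:f(x,y)=b\}$. We claim that there are $\mu_y$ and $\theta_y$ with
$$\Gamma_{\mu_y}>\theta_y\ \text{ on }X_1,\qquad\Gamma_{\mu_y}<\theta_y\ \text{ on }X_0.\tag{B.6}$$
The set $X_0$ contains the zero matrix. If $X_1$ is empty, any $\mu_y$ and a large $\theta_y$ work.

Otherwise we follow the argument of Clarke and Ledyaev. For $\lambda_1,\dots,\lambda_T\in\mathcal P(X_1)$ and $\lambda'_1,\dots,\lambda'_T\in\mathcal P(X_0)$, define
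$$\mu_t=\Big(1-\frac1q\Big)\delta_y+\frac1{qT}\Big(\sum_{a\le t}\lambda_a+\sum_{a>t}\lambda'_a\Big),\qquad 0\le t\le T.$$
For each $t\ge1$, require $\lambda_t$ to be supported on the minimizers of $\Gamma_{\mu_t}$ in $X_1$, and $\lambda'_t$ on its maximizers in $X_0$. These requirements define a correspondence on a product of simplices, with closed graph and nonempty convex values. Kakutani's theorem gives a choice meeting all of them.

The measures $\mu_T$ and $\mu_0$ are limits of graphs in $\mathcal C_1$ and $\mathcal C_2$, respectively. Also $\mu_t-\mu_{t-1}=(\lambda_t-\lambda_t')/(qT)$. Uniform continuity of $\Gamma$ gives, as $T\to\infty$,
$$2\gamma\le\Phi(\mu_T)-\Phi(\mu_0)=\frac1{qT}\sum_{t=1}^T\Big(\min_{X_1}\Gamma_{\mu_t}-\max_{X_0}\Gamma_{\mu_t}\Big)+o(1).$$
For large $T$ some summand is positive, which proves (B.6).

Now form the matrix whose $(x,y)$ entry is the numerator in (B.5) minus $e^{\theta_y}$ times the denominator, both evaluated at $z=x$ and $\mu=\mu_y$. By (B.6), it is positive where $f=1$ and negative where $f=0$. Expanding the two products writes it as a sum of $2m^{P'}$ terms, each a function of $x$ times a function of $y$. Its rank is thus at most $2m^{P'}$, and (T3) gives $2m^{P'}\ge2^{cP}$. ∎
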